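\documentclass[11pt,reqno]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal convergence rates for the Expectation Maximization algorithm under a logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the Expectation Maximization (EM) algorithm converges under the extended log-Sobolev inequality. Suppose that the inequality holds with constant $\lambda$, and that the mixed derivative of the complete log-likelihood in the parameters and the latent variables is bounded by $L_c$. We show that each iteration contracts the log-likelihood gap by an explicit factor no larger than $\{1+\pi\lambda/(4L_c)\}^{-4}$. The bound needs no other Lipschitz condition, has no remainder term and is free of the dimension. For bounded iterates of a twice differentiable model, the asymptotic factor is at most $(1+\lambda/L_c)^{-4}$. A Gaussian model attains this value, so the asymptotic rate is optimal and the non-asymptotic exponent is within a factor $4/\pi$ of optimal. The proofs use the inequality only on two finite-dimensional families of distributions. Under this weaker hypothesis, the non-asymptotic bound is exactly the worst case for every number of iterations.
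\end{abstract}

\section{Introduction}

\subsection{The EM algorithm and its rate of convergence}

Let $p_\theta(x,y)$ be the Lebesgue density of a model with parameters $\theta\in\R^{d_\theta}$, latent variables $x\in\R^{d_x}$ and data $y$. We suppress the data and write
\[
\rho_\theta(x):=p_\theta(x,y),\qquad \ell(\theta,x):=\log\rho_\theta(x),\qquad Z_\theta:=\int\rho_\theta(x)\,dx,\qquad \pi_\theta:=\rho_\theta/Z_\theta .
\]
The posteriors $\pi_\theta$ always carry a subscript, and $\pi$ alone is the usual constant. The task is to find a point of the set $\mathcal O_\star$ of maximizers of the marginal likelihood $Z_\theta$.

Let $\mathcal P_2$ be the set of probability densities on $\R^{d_x}$ with finite second moments. The \emph{free energy} and its infimum are
\[
F(\theta,q):=\KL(q\|\pi_\theta)-\log Z_\theta,\qquad F_\star:=-\log\sup_\theta Z_\theta .
\]
As \citet{NH98} observed, the EM algorithm of \citet{DLR77} minimizes $F$ in one argument at a time:
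\begin{equation}\label{eq:em}
\theta_{k+1}\in\argmin_{\theta}F(\theta,q_k)\quad\text{(M-step)},\qquad q_{k+1}=\pi_{\theta_{k+1}}\quad\text{(E-step)}.
\end{equation}
Our results apply to any sequence satisfying \eqref{eq:em} with $q_0=\pi_{\theta_0}$. For another initialization they apply from the first iterate on. We measure progress by
\[
\Delta_k:=F(\theta_k,q_k)-F_\star,\qquad \Delta_{k+1/2}:=F(\theta_{k+1},q_k)-F_\star .
\]
Thus $\Delta_k$ is the gap in marginal log-likelihood, and $\Delta_k\ge\Delta_{k+1/2}\ge\Delta_{k+1}\ge0$.

\citet{CJ24} proved that $\Delta_k$ decays exponentially when the model satisfies the extended log-Sobolev inequality with constant $\lambda$ (Definition~\ref{def:xlsi} below). They assume that the full gradient $\nabla\ell$ is $L_\theta$-Lipschitz in $\theta$ and $L_x$-Lipschitz in $x$. From the M-step they obtain $\Delta_k\le(1-\lambda/L_\theta)^k\Delta_0$. Their main result, Theorem~8, also accounts for the E-step by comparing it with a Langevin step. It states that $\Delta_k\le D_k$, where
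\begin{equation}\label{eq:CJ}
D_0=\Delta_0,\qquad D_{k+1}=\min_{0\le h\le1/(4L_x)}\big\{e^{-\lambda(h+1/L_\theta)}D_k+Bh^2\big\},
\end{equation}
and $B\ge8L_x^2d_x$ comes from the discretization error of that step. Because of the term $Bh^2$, the exponential rate of $D_k$ is still $\lambda/L_\theta$; see Section~\ref{sec:nonasymp}.

In this paper we show that each of the two steps contracts the gap by a fixed factor. This factor depends only on $\kappa:=\lambda/L_c$, where $L_c\le\min(L_\theta,L_x)$ bounds the mixed derivative $\nabla_x\nabla_\theta\ell$. With
\begin{equation}\label{eq:gamma}
\gamma(\kappa):=\int_0^{\pi/2}\frac{\kappa\,d\phi}{1+\kappa\sin\phi\cos\phi},
\end{equation}
Theorem~\ref{thm:main} gives
\[
\Delta_k\le e^{-2k\gamma(\kappa)}\Delta_0\le(1+\pi\kappa/4)^{-4k}\Delta_0 ,
\]
even when $L_\theta=L_x=\infty$. Theorem~\ref{thm:asymp} bounds the asymptotic factor by $(1+\kappa)^{-4}$, and Section~\ref{sec:opt} gives the lower bounds.

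\subsection{Relevant literature}

The classical theory of EM concerns convergence to stationary points and the local rate, which is the largest fraction of missing information \citep{DLR77,Wu83}. \citet{BWY17} prove local contraction when the surrogate function is strongly concave and its gradient depends weakly enough on the current parameter. \citet{KKS21} treat exponential families through mirror descent. Our starting point is the work of \citet{CJ24}, whose framework and notation we adopt. The inequality they use is studied by \citet{CKPJ25}.

For Euclidean alternating minimization, \citet{BT13} showed that the smoother of the two blocks controls the rate. \citet{Both22} and \citet{TDGG19} obtain one contraction factor for each block, under quasi-strong convexity and a Polyak--{\L}ojasiewicz inequality respectively. These factors involve the smoothness constant \emph{within} each block. The relative entropy has no such constant in the Wasserstein geometry, so these arguments do not cover the E-step.

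Bounds on mixed derivatives are familiar from criteria for log-Sobolev inequalities \citep{OR07}. Closest to us in this respect are \citet{CCP26}. They prove Wasserstein contraction of coordinate ascent variational inference from cross-smoothness constants $L_{12},L_{21}$ and transport--information constants $\lambda_1,\lambda_2$ at a fixed point, and discuss a Euclidean counterpart. Their two-block theorem requires the weak interaction condition $L_{12}L_{21}<\lambda_1\lambda_2$. We use a joint inequality instead, and allow any value of $L_c/\lambda$.

Our proofs borrow three classical ideas. Testing a log-Sobolev inequality on exponential tilts is Herbst's argument \citep[Section~5.4]{BGL14}. The penalization in Lemma~\ref{lem:M} is a finite-dimensional form of the variational principle of \citet{Ek74}. The lower bound uses the Monge property behind the north-west corner rule \citep{Hof63}. It then passes to a low-temperature limit, in the spirit of the link between log-Sobolev and Polyak--{\L}ojasiewicz constants found by \citet{CS24}.

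\subsection{A restricted log-Sobolev inequality}

The squared norm of the gradient of $F$ in the Euclidean--Wasserstein geometry is
\begin{equation}\label{eq:I}
I(\theta,q):=\norm{\int\nabla_\theta\ell(\theta,x)\,q(dx)}^2+I(q\|\pi_\theta),\qquad
I(q\|\pi_\theta):=\int\norm{\nabla_x\log\frac{q}{\pi_\theta}}^2dq .
\end{equation}

\begin{definition}[Extended log-Sobolev inequality]\label{def:xlsi}
A model satisfies the extended log-Sobolev inequality with constant $\lambda>0$ if
\begin{equation}\label{eq:lsi}
2\lambda\{F(\theta,q)-F_\star\}\le I(\theta,q)
\end{equation}
for every $\theta$ and every $q\in\mathcal P_2$ for which \eqref{eq:I} is defined.
\end{definition}

Our proofs apply \eqref{eq:lsi} only to positive, locally Lipschitz densities. We make two standing assumptions.

\begin{assumption}\label{ass:model}
(i) $\ell$ is finite and continuously differentiable; (ii) $Z_\theta<\infty$ and $\pi_\theta\in\mathcal P_2$ for every $\theta$; (iii) $\mathcal O_\star$ is not empty.
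\end{assumption}

\begin{assumption}[Cross-smoothness]\label{ass:cross}
There is $L_c>0$ such that, for all $\theta,x,x'$,
\[
\norm{\nabla_\theta\ell(\theta,x)-\nabla_\theta\ell(\theta,x')}\le L_c\norm{x-x'}.
\]
\end{assumption}

Assumption~\ref{ass:cross} is equivalent to the symmetric condition
\begin{equation}\label{eq:rect}
|\ell(\theta,x)-\ell(\theta',x)-\ell(\theta,x')+\ell(\theta',x')|\le L_c\norm{\theta-\theta'}\norm{x-x'},
\end{equation}
and hence to $\nabla_x\ell$ being $L_c$-Lipschitz in $\theta$. Either Lipschitz condition of \citet{CJ24} therefore implies it, and under both we may take $L_c=\min(L_\theta,L_x)$. Terms of $\ell$ that involve only $\theta$, or only $x$, do not affect $L_c$.

The assumption also gives $\norm{\nabla_\theta\ell(\theta,x)}\le\norm{\nabla_\theta\ell(\theta,0)}+L_c\norm{x}$. By dominated convergence, $F(\cdot,\pi_{\theta'})$ is then finite and continuously differentiable, with
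\begin{equation}\label{eq:gradF}
\nabla_\theta F(\theta,\pi_{\theta'})=-\int\nabla_\theta\ell(\theta,x)\,\pi_{\theta'}(dx).
\end{equation}

We will need \eqref{eq:lsi} for two kinds of distributions: the posteriors, and their tilts by the score,
\[
\pi_\theta^t(x)\propto e^{\iprod{t}{\nabla_\theta\ell(\theta,x)}}\,\pi_\theta(x),\qquad t\in\R^{d_\theta}.
\]

\begin{definition}[Restricted log-Sobolev inequality]\label{def:rlsi}
A model satisfies the restricted log-Sobolev inequality with constant $\lambda>0$ if $\int e^{c\norm{x}}\pi_\theta(dx)<\infty$ for all $c$ and $\theta$, and \eqref{eq:lsi} holds at $(\theta,\pi_{\theta'})$ and at $(\theta,\pi_\theta^t)$ for all $\theta,\theta',t\in\R^{d_\theta}$.
\end{definition}

On these two families, Assumption~\ref{ass:cross} and \eqref{eq:rect} control the relative Fisher information:
\begin{equation}\label{eq:fisher}
I(\pi_{\theta'}\|\pi_\theta)\le L_c^2\norm{\theta-\theta'}^2,\qquad I(\pi_\theta^t\|\pi_\theta)\le L_c^2\norm{t}^2 .
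\end{equation}
The moment condition in Definition~\ref{def:rlsi} follows from the extended inequality, as we prove in Appendix~\ref{app:moments}.

\begin{proposition}\label{prop:implies}
Under Assumptions~\ref{ass:model} and~\ref{ass:cross}, the extended log-Sobolev inequality implies the restricted one with the same constant.
\end{proposition}

The converse fails. For example, let $\ell(\theta,x)=-\theta^2/2-|x|^{3/2}$. The restricted inequality holds with $\lambda=1$. The extended one would force a log-Sobolev inequality for the posterior, which is not sub-Gaussian.

Finally, we record two known results. They are used only for examples and for converting bounds on $\Delta_k$ into bounds on the iterates. Let $\mathcal M_\star:=\{(\theta,\pi_\theta):\theta\in\mathcal O_\star\}$ and $\mathsf d((\theta,q),(\theta',q'))^2:=\norm{\theta-\theta'}^2+W_2(q,q')^2$.

\begin{theorem}[\citealp{CKPJ25}, as stated by \citealp{CJ24}]\label{thm:known}
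Let Assumption~\ref{ass:model} hold. Suppose that $\ell$ is twice continuously differentiable with Hessian bounded above, and that the second moments of $\pi_\theta$ are bounded over $\mathcal O_\star$.
\begin{enumerate}
\item[(i)] If $\ell$ is $\lambda$-strongly concave, the extended log-Sobolev inequality holds with constant $\lambda$.
\item[(ii)] If the extended log-Sobolev inequality holds with constant $\lambda$, then $\lambda\,\mathsf d((\theta,q),\mathcal M_\star)^2\le2\{F(\theta,q)-F_\star\}$ for all $\theta$ and all $q\in\mathcal P_2$.
\end{enumerate}
\end{theorem}

\section{Convergence analysis of EM}

\subsection{Non-asymptotic rate}\label{sec:nonasymp}

We first explain why the coupling alone should matter. Before either step of EM, the gradient of $F$ lies entirely in the coordinate about to be updated. After the step it lies entirely in the other coordinate. By \eqref{eq:lsi} the gradient cannot be small while the gap is large, so it has to turn through a right angle. Cross-smoothness limits how quickly it can turn, and the free energy decreases throughout the turn.

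The extreme case is described by the linear system
\begin{equation}\label{eq:ode}
\dot g=\kappa g+v,\qquad \dot v=-g,
\end{equation}
in which $g$ and $v$ stand for the two components of the gradient and time runs backwards.

\begin{lemma}\label{lem:ode}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] A solution of \eqref{eq:ode} started with $g\ge0$ and $v>0$ reaches $v=0$ in finite time, and $g>0$ at all positive times until then. If it starts with $g=0$, then $g^2+v^2$ is multiplied by $e^{\gamma(\kappa)}$ over this period.
\item[(ii)] The function $\gamma$ is increasing, and $\gamma(\kappa)\ge2\log(1+\pi\kappa/4)\ge(\pi/2)\log(1+\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(g,v)=r(\sin\phi,\cos\phi)$. For $\phi\in[0,\pi/2]$,
\[
\dot\phi=1+\kappa\sin\phi\cos\phi\ge1,\qquad \frac{d}{dt}\log r^2=2\kappa\sin^2\phi .
\]
Hence $\phi$ reaches $\pi/2$ in finite time. If it starts from $0$, then $\log r^2$ increases by
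\[
\int_0^{\pi/2}\frac{2\kappa\sin^2\phi\,d\phi}{1+\kappa\sin\phi\cos\phi},
\]
which equals $\gamma(\kappa)$ by the symmetry $\phi\mapsto\pi/2-\phi$. For (ii), since $\sin\phi\cos\phi\le\phi$,
\[
\gamma'(\kappa)=2\int_0^{\pi/4}\frac{d\phi}{(1+\kappa\sin\phi\cos\phi)^2}\ge2\int_0^{\pi/4}\frac{d\phi}{(1+\kappa\phi)^2}=\frac{\pi/2}{1+\pi\kappa/4}.
\]
Integrating from $0$ gives the first inequality. The second follows from concavity of the logarithm.
\end{proof}

Both steps of EM will be reduced to the following statement about a function of one variable.

\begin{lemma}[Comparison lemma]\label{lem:comp}
Let $\mu\ge0$, and let $h:[0,\infty)\to[\mu,\infty)$ be non-increasing. Suppose that
\begin{equation}\label{eq:h}
2\lambda h(s)\le L_c^2s^2+\left\{\frac{h(r)-h(s)}{s-r}\right\}^2\qquad\text{for all }0\le r<s .
\end{equation}
Then $h(0)\ge e^{\gamma(\kappa)}\mu$, where $\kappa=\lambda/L_c$.
\end{lemma}

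\begin{proof}
We may assume $\mu>0$. Replacing $h(s)$ by $h(s/\sqrt{L_c})$, we may also assume $L_c=1$ and $\lambda=\kappa$. A monotone function is differentiable almost everywhere, and \eqref{eq:h} gives $-h'(s)\ge\{2\kappa h(s)-s^2\}_+^{1/2}$ at each point of differentiability.

Fix $\mu'\in(0,\mu)$ and put $R:=(2\kappa\mu')^{1/2}$. By monotonicity, $h(r)-h(R)\ge-\int_r^Rh'$, so
\begin{equation}\label{eq:hint}
h(r)\ge\mu+\int_r^R\{2\kappa h(s)-s^2\}_+^{1/2}\,ds,\qquad 0\le r\le R .
\end{equation}
Run \eqref{eq:ode} from $(g,v)=(0,R)$ until $v=0$. Since $v$ decreases strictly, $W(v):=(g^2+v^2)/(2\kappa)$ defines a continuous function on $[0,R]$. Along the solution, $dW/dt=g^2=-g\dot v$. Together with Lemma~\ref{lem:ode}, this gives
\begin{equation}\label{eq:W}
W(r)=\mu'+\int_r^R\{2\kappa W(s)-s^2\}^{1/2}\,ds,\qquad W(0)=e^{\gamma(\kappa)}\mu' .
\end{equation}

Let $r_0:=\inf\{r\in[0,R]:h\ge W\text{ on }(r,R]\}$. Comparing \eqref{eq:hint} with \eqref{eq:W} yields $h(r_0)\ge W(r_0)+\mu-\mu'$. If $r_0$ were positive, we would have $h(r)\ge h(r_0)>W(r)$ for all $r\le r_0$ close enough to $r_0$, contradicting its definition. So $r_0=0$ and $h(0)\ge e^{\gamma(\kappa)}\mu'$. Now let $\mu'\uparrow\mu$.
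\end{proof}

In the next two lemmas we assume Assumptions~\ref{ass:model} and~\ref{ass:cross} and the restricted log-Sobolev inequality with constant $\lambda$. For the M-step, $h(r)$ is the smallest gap that can be reached by moving the parameter a distance of at most $r$.

\begin{lemma}[M-step]\label{lem:M}
For all $k\ge0$, $\Delta_{k+1/2}\le e^{-\gamma(\kappa)}\Delta_k$.
\end{lemma}

\begin{proof}
Let $f_k(z):=F(\theta_k+z,q_k)-F_\star$. By \eqref{eq:gradF} and \eqref{eq:fisher}, the inequality \eqref{eq:lsi} at $(\theta_k+z,\pi_{\theta_k})$ gives
\begin{equation}\label{eq:fk}
2\lambda f_k(z)\le\norm{\nabla f_k(z)}^2+L_c^2\norm{z}^2 .
\end{equation}
Put $h(r):=\min_{\norm{z}\le r}f_k(z)$. This function is non-increasing, with $h(0)=\Delta_k$ and $h\ge\Delta_{k+1/2}$.

Fix $r<s$, a point $z_r$ attaining $h(r)$, and $c>\{h(r)-h(s)\}/(s-r)$. Let $z$ minimize $f_k+c\norm{\cdot-z_r}$ over the closed ball of radius $s$. On the boundary of the ball this function is at least $h(s)+c(s-r)$, which exceeds its value $h(r)$ at $z_r$. So $z$ is interior, and therefore $\norm{\nabla f_k(z)}\le c$. By \eqref{eq:fk},
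\[
2\lambda h(s)\le2\lambda f_k(z)\le c^2+L_c^2s^2 .
\]
Taking the infimum over $c$ gives \eqref{eq:h}, and Lemma~\ref{lem:comp} applies with $\mu=\Delta_{k+1/2}$.
\end{proof}

The E-step lowers the free energy by $\KL(q_k\|\pi_{\theta_{k+1}})$. We bound this from below using a single property of $q_k$: the score at $\theta_{k+1}$ has mean zero under it. By duality, this leads to a finite-dimensional problem over tilts, in which no discretization error arises.

\begin{lemma}[E-step]\label{lem:E}
For all $k\ge0$, $\Delta_{k+1}\le e^{-\gamma(\kappa)}\Delta_{k+1/2}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{k+1}$ and $S=\nabla_\theta\ell(\theta,\cdot)$, and define the smooth functions
\[
K(t):=\log\int e^{\iprod{t}{S}}\,d\pi_\theta,\qquad u_k(t):=\Delta_{k+1}-K(t).
\]
Since $\theta$ minimizes $F(\cdot,q_k)$, \eqref{eq:gradF} gives $\int S\,dq_k=0$. Consequently
\[
0\le\KL(q_k\|\pi_\theta^t)=\KL(q_k\|\pi_\theta)+K(t)=\Delta_{k+1/2}-u_k(t),
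\]
that is, $u_k\le\Delta_{k+1/2}$. Next, $\int S\,d\pi_\theta^t=\nabla K(t)$ and $\KL(\pi_\theta^t\|\pi_\theta)=\iprod{t}{\nabla K(t)}-K(t)$, so that
\[
F(\theta,\pi_\theta^t)-F_\star=u_k(t)-\iprod{t}{\nabla u_k(t)} .
\]
By \eqref{eq:fisher}, the inequality \eqref{eq:lsi} at $(\theta,\pi_\theta^t)$ gives
\begin{equation}\label{eq:uk}
2\lambda\{u_k(t)-\iprod{t}{\nabla u_k(t)}\}\le\norm{\nabla u_k(t)}^2+L_c^2\norm{t}^2 .
\end{equation}

Put $h(r):=\sup_t\{u_k(t)-L_cr\norm{t}\}$. This function is non-increasing, with $\Delta_{k+1}\le h\le\Delta_{k+1/2}$. Fix $0\le r<s$. As $u_k$ is bounded above, the supremum defining $h(s)$ is attained at some $t$. Whether or not $t=0$, optimality gives
\[
\norm{\nabla u_k(t)}\le L_cs,\qquad \iprod{t}{\nabla u_k(t)}=L_cs\norm{t}.
\]
Hence the expression in braces in \eqref{eq:uk} equals $h(s)$, and $2\lambda h(s)\le L_c^2s^2+L_c^2\norm{t}^2$. Moreover,
\[
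h(r)\ge u_k(t)-L_cr\norm{t}=h(s)+L_c(s-r)\norm{t}.
\]
These two inequalities give \eqref{eq:h}, and Lemma~\ref{lem:comp} applies with $\mu=\Delta_{k+1}$.
\end{proof}

Putting the two steps together gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:cross} hold. Suppose that the model satisfies the extended log-Sobolev inequality, or only the restricted one, with constant $\lambda$. Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\Delta_k\le e^{-2k\gamma(\lambda/L_c)}\,\Delta_0\le\left(1+\frac{\pi\lambda}{4L_c}\right)^{-4k}\Delta_0 .
\end{equation}
If, in addition, $\nabla_\theta\ell$ is $L_\theta$-Lipschitz in $\theta$, then also
\begin{equation}\label{eq:main2}
\Delta_k\le(1-\lambda/L_\theta)^k\,e^{-k\gamma(\lambda/L_c)}\,\Delta_0 .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:implies}, it suffices to consider the restricted inequality. Lemmas~\ref{lem:M}, \ref{lem:E} and~\ref{lem:ode}(ii) give \eqref{eq:main}. For \eqref{eq:main2}, replace Lemma~\ref{lem:M} by the M-step estimate of \citet{CJ24}. Namely, the descent lemma and \eqref{eq:fk} at $z=0$ give
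\[
\Delta_{k+1/2}\le\Delta_k-\frac{\norm{\nabla f_k(0)}^2}{2L_\theta}\le(1-\lambda/L_\theta)\Delta_k . \qedhere
\]
\end{proof}

Theorem~\ref{thm:known}(ii) carries the bound over to the parameter and posterior estimates.

\begin{corollary}
Under Assumption~\ref{ass:cross} and the hypotheses of Theorem~\ref{thm:known}(ii),
\[
\lambda\,\mathsf d((\theta_k,q_k),\mathcal M_\star)^2\le2e^{-2k\gamma(\lambda/L_c)}\Delta_0 .
\]
\end{corollary}

We now compare Theorem~\ref{thm:main} with \eqref{eq:CJ}, taking $\Delta_0>0$. Let $\varrho:=e^{-\lambda/L_\theta}$. Using $e^{-\lambda h}\ge1-\lambda h$ in \eqref{eq:CJ}, we find
\[
\varrho D_k\left(1-\frac{\lambda^2\varrho D_k}{4B}\right)\le D_{k+1}\le\varrho D_k .
\]
The $D_k$ are positive and summable, so $D_k/\varrho^k$ has a positive limit. The E-step thus contributes only a constant factor to \eqref{eq:CJ}, whereas it contributes $e^{-k\gamma(\kappa)}$ to \eqref{eq:main2}.

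The gain is also present at every finite $k$. If $\lambda\le L_x$, Lemma~\ref{lem:ode}(ii) gives $\gamma(\kappa)\ge\gamma(\lambda/L_x)\ge\lambda/L_x$. This is four times the E-step exponent that \eqref{eq:CJ} would give with $B=0$.

By \eqref{eq:main} and $\log(1+u)\ge u/(1+u)$, a gap of $\varepsilon<\Delta_0$ is reached once
\[
k\ge\left(\frac14+\frac{L_c}{\pi\lambda}\right)\log\frac{\Delta_0}{\varepsilon}.
\]
The corresponding count for \eqref{eq:CJ} is asymptotic to $(L_\theta/\lambda)\log(1/\varepsilon)$ as $\varepsilon\to0$. The ratio $L_\theta/L_c$ can be arbitrarily large, and in the next example it is infinite.

\begin{example}[Penalized Poisson mixed model]
Let $X\sim\mathcal N(D\theta,I)$ for a design matrix $D$, and let $Y_i$ be Poisson with mean $e^{X_i}$. With the penalty $\norm{\theta}^2/2+\norm{\theta}^4$ we have, up to a constant,
\[
\ell(\theta,x)=\sum_i(y_ix_i-e^{x_i})-\tfrac12\norm{x-D\theta}^2-\tfrac12\norm{\theta}^2-\norm{\theta}^4 .
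\]
Here $L_\theta=L_x=\infty$, but $L_c=\norm{D}$, the operator norm. The two quadratic terms make $\ell$ strongly concave with constant $\lambda=1/(2+2\norm{D}^2)$. Theorems~\ref{thm:known}(i) and~\ref{thm:main} then give an exponential rate that depends on $\norm{D}$ alone.
\end{example}

\subsection{Asymptotic rate}

Late in the run, the functions $f_k$ and $u_k$ are nearly quadratic on the scale that matters. We can then do better by testing \eqref{eq:fk} and \eqref{eq:uk} at one point each and extrapolating. The argument does not require the maximizer to be isolated or the information matrices to be invertible.

\begin{theorem}\label{thm:asymp}
Let Assumptions~\ref{ass:model} and~\ref{ass:cross} hold, together with the extended or the restricted log-Sobolev inequality with constant $\lambda$. Suppose that $\nabla_\theta^2\ell$ exists, is continuous, and is bounded on $C\times\R^{d_x}$ for each compact $C$. If $(\theta_k)$ is bounded, then
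\[
\Delta_{k+1}\le\left\{\left(1+\frac{\lambda}{L_c}\right)^{-4}+o(1)\right\}\Delta_k\qquad\text{as }k\to\infty .
\]
\end{theorem}

\begin{proof}
Let $\sigma>0$ and $\varphi\in C^2[0,1+\sigma]$. Expanding $\varphi(1+\sigma)$ and $\varphi(0)$ about $1$ gives
\begin{equation}\label{eq:taylor}
\varphi(1+\sigma)-\sigma^2\varphi(0)=(1+\sigma)\{(1-\sigma)\varphi(1)+\sigma\varphi'(1)\}+\frac{\sigma^2}{2}\{\varphi''(\xi)-\varphi''(\xi')\}
\end{equation}
for some $\xi,\xi'\in[0,1+\sigma]$.

To control the last term, note that
\[
\nabla^2f_k(z)=-\int\nabla^2_\theta\ell(\theta_k+z,x)\,\pi_{\theta_k}(dx),\qquad
\nabla^2u_k(t)=-\operatorname{Cov}_{\pi^t_{\theta_{k+1}}}\{\nabla_\theta\ell(\theta_{k+1},\cdot)\}.
\]
For $(\theta,t)$ in a bounded set, Assumption~\ref{ass:cross} gives $\rho_\theta(x)e^{\iprod{t}{\nabla_\theta\ell(\theta,x)}}\le ce^{c\norm{x}}\rho_0(x)$ for some $c$. By dominated convergence, the two Hessians are continuous functions of $(\theta_k,z)$ and $(\theta_{k+1},t)$. Since $(\theta_k)$ is bounded, they are equicontinuous on the unit ball as $k$ varies. Also, $\Delta_k\to0$ by Theorem~\ref{thm:main}.

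For the M-step, let $z$ minimize $f_k+(L_c/2)\norm{\cdot}^2$. Then $\nabla f_k(z)=-L_cz$ and $L_c\norm{z}^2\le2\Delta_k$. With $\varphi(\tau):=f_k(\tau z)$, \eqref{eq:fk} becomes
\[
\kappa\varphi(1)\le L_c\norm{z}^2=-\varphi'(1).
\]
Take $\sigma=1/(1+\kappa)$ in \eqref{eq:taylor}. The first term on the right is non-positive, and the second is $o(1)\norm{z}^2$. Hence
\begin{equation}\label{eq:asM}
\Delta_{k+1/2}\le\varphi(1+\sigma)\le(1+\kappa)^{-2}\Delta_k+o(1)\Delta_k .
\end{equation}

For the E-step, let $t$ maximize $u_k-(L_c/2)\norm{\cdot}^2$. Then $\nabla u_k(t)=L_ct$, and $L_c\norm{t}^2\le2\{u_k(t)-u_k(0)\}\le2\Delta_k$. With $\varphi(\tau):=u_k(\tau t)$ we have $\varphi'(1)=L_c\norm{t}^2$, and \eqref{eq:uk} becomes
\[
\kappa\varphi(1)\le(1+\kappa)\varphi'(1).
\]
Take $\sigma=1+\kappa$ in \eqref{eq:taylor}. The first term on the right is now non-negative, and the second is $o(1)\norm{t}^2$. Hence
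\[
\Delta_{k+1/2}\ge\varphi(1+\sigma)\ge(1+\kappa)^2\Delta_{k+1}-o(1)\Delta_k .
\]
Combining this with \eqref{eq:asM} completes the proof.
\end{proof}

\subsection{Optimality}\label{sec:opt}

A Gaussian model shows that Theorem~\ref{thm:asymp} cannot be improved.

\begin{proposition}\label{prop:gauss}
For any $\lambda,L_c>0$, the model
\[
\ell(\theta,x)=L_c\theta x-\tfrac12(\lambda+L_c)(\theta^2+x^2),\qquad\theta,x\in\R,
\]
satisfies Assumptions~\ref{ass:model} and~\ref{ass:cross} and the extended log-Sobolev inequality with constant $\lambda$. Its EM iterates satisfy $\Delta_k=(1+\lambda/L_c)^{-4k}\Delta_0$.
\end{proposition}

\begin{proof}
The eigenvalues of $-\nabla^2\ell$ are $\lambda$ and $\lambda+2L_c$, so Theorem~\ref{thm:known}(i) applies. The mean of $\pi_\theta$ is $\theta/(1+\kappa)$, which gives $\theta_{k+1}=\theta_k/(1+\kappa)^2$. Finally, $\Delta_k$ is a fixed positive multiple of $\theta_k^2$.
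\end{proof}

Under the extended inequality, then, no exponent larger than $4\log(1+\kappa)$ can hold for all models. By Lemma~\ref{lem:ode}(ii), this value is at most $4/\pi$ times our exponent $2\gamma(\kappa)$, for every $\kappa$. In this model $L_\theta=L_x\le\sqrt2(\lambda+L_c)$. The order $\min(L_\theta,L_x)/\lambda$ that Theorem~\ref{thm:main} gives for the iteration count is therefore also optimal, as this ratio grows, under the assumptions of \citet{CJ24}.

Under the restricted inequality, the first bound in \eqref{eq:main} is exact.

\begin{theorem}\label{thm:sharp}
Let $\lambda,L_c>0$, $k\ge1$ and $\varepsilon\in(0,1)$. There is a model with $d_\theta=d_x=1$, whose log-likelihood is smooth with bounded Hessian, that satisfies Assumptions~\ref{ass:model} and~\ref{ass:cross} and the restricted log-Sobolev inequality with constant $\lambda$, and for which some initial value gives
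\[
\Delta_k\ge(1-\varepsilon)\,e^{-2k\gamma(\lambda/L_c)}\Delta_0>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It joins arcs of \eqref{eq:ode} to build a function on the plane for which alternating minimization contracts by exactly $e^{-\gamma(\kappa)}$ at each of its first $2k$ steps. It then obtains this function as a limit of free energies. The model depends on $k$, as it must in view of Theorem~\ref{thm:asymp}.

\subsection{Weaker inequalities and finite latent spaces}

\citet{CJ24} suggest two further directions: inequalities that yield sub-exponential rates, and discrete latent variables. Our argument covers both with little change.

\begin{theorem}
Let Assumptions~\ref{ass:model} and~\ref{ass:cross} hold, and let $\alpha>1$. Suppose that the conditions of Definition~\ref{def:rlsi} hold with \eqref{eq:lsi} replaced by $2\lambda\{F(\theta,q)-F_\star\}^\alpha\le I(\theta,q)$. Then
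\[
\Delta_k\le\frac{\Delta_0}{(1+2\beta k)^{1/(\alpha-1)}},\qquad\text{where}\quad\beta:=1-\left(1+\frac{\pi\lambda}{2L_c}\Delta_0^{\alpha-1}\right)^{1-\alpha}.
\]
\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:M} and~\ref{lem:E} now give \eqref{eq:h} with $h(s)^\alpha$ in place of $h(s)$ on the left. As $h\ge\mu$, it follows that
\[
h(0)\ge\mu+\int_0^\infty(2\lambda\mu^\alpha-L_c^2s^2)_+^{1/2}\,ds=\mu+c\mu^\alpha,\qquad c:=\frac{\pi\lambda}{2L_c}.
\]
We may assume $\Delta_k>0$. Let $\delta\ge\delta'$ be consecutive terms of $\Delta_0,\Delta_{1/2},\dots,\Delta_k$, and put $w:=(\delta')^{\alpha-1}$. We have shown that $\delta\ge\delta'(1+cw)$, so
\[
(\delta')^{1-\alpha}-\delta^{1-\alpha}\ge\frac{1-(1+cw)^{1-\alpha}}{w}\ge\beta\Delta_0^{1-\alpha}.
\]
The last step holds because the numerator is concave in $w$ and vanishes at zero, and $w\le\Delta_0^{\alpha-1}$. Summing the $2k$ inequalities proves the claim.
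\end{proof}

Now let the latent space be a finite set with weights $\omega(x,x')\ge0$. Read integrals as sums, and define \eqref{eq:I} using the discrete gradient
\[
\nabla_x\psi(x):=\big(\omega(x,x')^{1/2}\{\psi(x')-\psi(x)\}\big)_{x'} .
\]

\begin{proposition}
On a finite latent space, let $\ell$ be finite and continuously differentiable in $\theta$, and let $F_\star>-\infty$. Suppose that $\norm{\nabla_x\ell(\theta,x)-\nabla_x\ell(\theta',x)}\le L_c\norm{\theta-\theta'}$ for all $\theta,\theta',x$. Then the restricted log-Sobolev inequality with constant $\lambda$ implies \eqref{eq:main}.
\end{proposition}

\begin{proof}
The hypothesis gives the first bound in \eqref{eq:fisher}. Letting $\theta'\to\theta$ along a direction $t$ gives $\norm{\nabla_x\iprod{t}{\nabla_\theta\ell(\theta,x)}}\le L_c\norm{t}$, and hence the second. The identity \eqref{eq:gradF} and the smoothness of $K$ are immediate for finite sums. Lemmas~\ref{lem:M} and~\ref{lem:E} use nothing else about the latent space.
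\end{proof}

\section{Discussion}

Under a log-Sobolev inequality, the worst-case speed of EM is governed by the ratio of the log-Sobolev constant to the strength of the coupling between parameters and latent variables. Smoothness within a coordinate is needed to take gradient steps, but EM minimizes exactly and does not need it. For this reason the lack of smoothness of the relative entropy costs nothing, and the two steps have the same contraction factor.

The same conclusion holds in Euclidean space. For a continuously differentiable function of two blocks that satisfies a Polyak--{\L}ojasiewicz inequality and cross-smoothness, the proof of Lemma~\ref{lem:M} applies to each block. Lemma~\ref{lem:extremal} below shows that the resulting factor $e^{-2\gamma(\kappa)}$ per cycle is attained.

We have not determined the exact non-asymptotic exponent under the extended inequality. It lies between $2\gamma(\kappa)$ and $4\log(1+\kappa)$, which for small $\kappa$ are close to $\pi\kappa$ and $4\kappa$. By Theorem~\ref{thm:sharp}, any improvement must apply \eqref{eq:lsi} to distributions other than posteriors and their tilts. Mixtures are natural candidates. We have also not treated the variants of EM that use gradient or Langevin steps, whose step sizes are limited by smoothness within a coordinate.

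\appendix

\section{Proof of Proposition~\ref{prop:implies}}\label{app:moments}

It suffices to show that every posterior has exponential moments of all orders. The tilts are then elements of $\mathcal P_2$ with positive, locally Lipschitz densities, so \eqref{eq:lsi} applies to them. By \eqref{eq:rect}, the ratio of any two posteriors is bounded by $ce^{c\norm{x}}$ for some $c$. We therefore need only consider $\pi_\star:=\pi_{\theta_\star}$ for one $\theta_\star\in\mathcal O_\star$.

Let $S:=\nabla_\theta\ell(\theta_\star,\cdot)$, which is square integrable under $\pi_\star$. Since $\theta_\star$ minimizes $F(\cdot,\pi_\star)$, \eqref{eq:gradF} gives $\int S\,d\pi_\star=0$. At $\theta_\star$, the extended inequality reads
\begin{equation}\label{eq:atstar}
2\lambda\KL(q\|\pi_\star)\le\norm{\int S\,dq}^2+I(q\|\pi_\star).
\end{equation}
We apply it after moving a small amount of mass into the tail.

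For $R>0$, define
\[
a(R):=\pi_\star(\norm{x}>R)>0,\qquad \eta(R):=\int_{\norm{x}>R}\norm{S}^2d\pi_\star,\qquad \chi(x):=\min\{(\norm{x}-R)_+,1\}.
\]
Let $b:=\int\chi^2d\pi_\star\ge a(R+1)$ and $\nu:=\chi^2\pi_\star/b$. Fix $N>e$, take $R$ large enough that $\epsilon:=Na(R)<1$, and put $q:=(1-\epsilon)\pi_\star+\epsilon\nu$.

The ratio $q/\pi_\star$ is at least $1-\epsilon$, and also at least $\epsilon\nu/\pi_\star$. Since $\nu$ is carried by $\{\norm{x}>R\}$, we have $\KL(\nu\|\pi_\star)\ge-\log a(R)$. Therefore
\[
\KL(q\|\pi_\star)\ge(1-\epsilon)\log(1-\epsilon)+\epsilon\log\epsilon+\epsilon\KL(\nu\|\pi_\star)\ge\epsilon(\log N-1).
\]
For the right side of \eqref{eq:atstar},
\[
\norm{\int S\,dq}^2=\epsilon^2\norm{\int S\,d\nu}^2\le\frac{\epsilon^2\eta(R)}{b},\qquad
I(q\|\pi_\star)=\int\frac{4\epsilon^2\chi^2\norm{\nabla\chi}^2/b^2}{1-\epsilon+\epsilon\chi^2/b}\,d\pi_\star\le\frac{4\epsilon a(R)}{b}.
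\]
Substituting in \eqref{eq:atstar} and dividing by $\epsilon$ gives
\[
2\lambda(\log N-1)\le\{4+N\eta(R)\}\frac{a(R)}{a(R+1)} .
\]
As $\eta(R)\to0$, we obtain $\limsup_{R\to\infty}a(R+1)/a(R)\le2/\{\lambda(\log N-1)\}$. Since $N$ is arbitrary, this ratio tends to zero. Hence $\sum_ne^{cn}a(n)<\infty$ for every $c$, as required. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Replacing $\ell(\theta,x)$ by $\ell(\sqrt c\,\theta,\sqrt c\,x)$ multiplies both $\lambda$ and $L_c$ by $c$, and leaves the gaps along corresponding EM trajectories unchanged. We may therefore take $L_c=1$ and $\lambda=\kappa$.

\subsection{An extremal function on the plane}

\begin{lemma}\label{lem:extremal}
Let $\kappa>0$ and $k\ge1$. There are even, continuously differentiable, $\kappa$-strongly convex functions $A,B:\R\to\R$, vanishing at zero, with the following properties. Write $f(a,b):=A(a)+B(b)-ab$ and $m:=(B')^{-1}$.
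\begin{enumerate}
\item[(i)] The functions $A'(u)-(1+\kappa)u$ and $B'(u)-(1+\kappa)u$ vanish on $[-1,1]$ and are constant for all large $u$.
\item[(ii)] There is $c>0$ such that $f(a,b)\ge c(a^2+b^2)$ on $\R^2$.
\item[(iii)] $\norm{\nabla f}^2\ge2\kappa f$ on $\R^2$.
\item[(iv)] For some $a_0>0$, the sequence $a_{j+1}:=(A')^{-1}(m(a_j))$ satisfies
\[
f(a_k,m(a_k))=e^{-2k\gamma(\kappa)}f(a_0,m(a_0)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We build a continuous curve $t\mapsto(a,b,g,v)(t)$ from diagonal, horizontal and vertical arcs:
\[
\begin{array}{lllll}
\text{(D)}&\dot a=1,&\dot b=1,&\dot g=\kappa,&\dot v=\kappa;\\
\text{(H)}&\dot a=g,&\dot b=0,&\dot g=\kappa g+v,&\dot v=-g;\\
\text{(V)}&\dot a=0,&\dot b=v,&\dot g=-v,&\dot v=\kappa v+g.
\end{array}
\]
Start at the origin at time $0$ and proceed as follows.
\begin{enumerate}
\item Follow (D) until time $1$, and then (H) until $v=0$. Call the endpoint $P_k$.
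\item For $j=k-1,\dots,0$, follow (V) until $g=0$, and then (H) until $v=0$. Call the endpoint $P_j$.
\item Follow (V) until $g=v$, and then (D) for all remaining time.
\end{enumerate}
Lemma~\ref{lem:ode}(i), with $g$ and $v$ exchanged for (V), shows that every arc but the last has finite duration. It also shows that $g,v\ge0$ and $(g,v)\ne(0,0)$ for $t>0$. On the diagonal arcs $g=v$. Extend the curve to $t<0$ as an odd function. Then $a$ and $b$ are non-decreasing maps of $\R$ onto $\R$.

Define
\[
A'(a(t)):=g(t)+b(t),\qquad B'(b(t)):=v(t)+a(t),\qquad A(0)=B(0)=0 .
\]
On vertical arcs, both $a$ and $g+b$ are constant. On the other arcs, $a$ increases strictly and $\dot g+\dot b\ge\kappa\dot a$. So $A'$ is well defined, odd and continuous, and its difference quotients are at least $\kappa$. The same holds for $B'$. Both have slope $1+\kappa$ along diagonal arcs, which gives (i).

Along the curve, $\nabla f=(g,v)$. On each type of arc, the derivative of $g^2+v^2$ equals $2\kappa(g\dot a+v\dot b)$. Therefore
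\begin{equation}\label{eq:tight}
\norm{\nabla f}^2=g^2+v^2=2\kappa f\qquad\text{along the curve}.
\end{equation}

\emph{Proof of (iv).} Let $(a_j,b_j)$ be the first two coordinates of $P_j$. There $v=0$, so $b_j=m(a_j)$. The corner between $P_{j+1}$ and $P_j$ is at $(a_{j+1},b_j)$ and has $g=0$, so $A'(a_{j+1})=b_j$. By \eqref{eq:tight} and Lemma~\ref{lem:ode}(i), $f$ is multiplied by $e^{\gamma(\kappa)}$ along each of the two arcs from $P_{j+1}$ to $P_j$.

\emph{Proof of (ii).} By (i), $f\ge\kappa(a^2+b^2)/2$ on $[-1,1]^2$, and $f\ge\kappa(a^2+b^2)/2-C(|a|+|b|)$ everywhere, for some $C$. In particular, $f$ attains its minimum. By compactness it suffices to show that the origin is the only minimizer, and we show that it is the only stationary point.

At a stationary point, $b=A'(a)$ and $a=B'(b)$. If $a=a(s)$ with $s>0$, then $b=b(s)+g(s)$ and
\[
B'(b)\ge B'(b(s))+\kappa g(s)=a+v(s)+\kappa g(s)>a,
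\]
a contradiction. The case $a<0$ is symmetric, and $a=0$ forces $b=0$.

\emph{Proof of (iii).} Let $\Phi:=\norm{\nabla f}^2-2\kappa f$. Up to functions of $a$ alone and of $b$ alone, $\Phi(a,b)$ equals $-2\{bA'(a)+aB'(b)-\kappa ab\}$. For $a\le\bar a$ and $b\le\bar b$, strong convexity thus gives
\begin{multline}\label{eq:monge}
\Phi(a,b)+\Phi(\bar a,\bar b)-\Phi(a,\bar b)-\Phi(\bar a,b)\\
=-2\big[(\bar b-b)\{A'(\bar a)-A'(a)-\kappa(\bar a-a)\}+(\bar a-a)\{B'(\bar b)-B'(b)\}\big]\le0 .
\end{multline}
Put $\Psi(s,t):=\Phi(a(s),b(t))$. We must show that $\Psi\ge0$. By \eqref{eq:tight}, $\Psi(r,r)=0$ for all $r$. For $r$ between $s$ and $t$, in either order, \eqref{eq:monge} then gives
\[
\Psi(s,t)\ge\Psi(s,r)+\Psi(r,t).
\]
There are finitely many arcs, so it is enough to consider $s$ and $t$ in the same arc. On a horizontal arc, $\Psi(s,t)=\Psi(s,s)=0$. On a vertical arc, $\Psi(s,t)=\Psi(t,t)=0$. On a diagonal arc, write $\delta=s-t$ and $g=g(t)=v(t)$. Using \eqref{eq:tight} at time $t$,
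\[
\Psi(s,t)=\{g+(1+\kappa)\delta\}^2+(g-\delta)^2-\{2g^2+2\kappa g\delta+\kappa(1+\kappa)\delta^2\}=(2+\kappa)\delta^2\ge0 . \qedhere
\]
\end{proof}

\subsection{From the extremal function to a model}

For $n\ge2$, let $A_n$ and $B_n$ be the convolutions of $A$ and $B$ with a smooth, even probability density supported in $[-1/n,1/n]$. They are smooth, even and $\kappa$-strongly convex. By Lemma~\ref{lem:extremal}(i), each has a bounded second derivative, and $A_n'\to A'$ and $B_n'\to B'$ uniformly. Also, $A_n'(u)=B_n'(u)=(1+\kappa)u$ on $[-1/2,1/2]$. Consider the model
\[
\ell_n(\theta,x):=\theta x-n^2A_n(\theta/n)-n^2B_n(x/n).
\]
It has $L_c=1$, and its posteriors have exponential moments of all orders. Moreover $\pi_\theta^t=\pi_{\theta+t}$, so the restricted inequality involves only the pairs $(\theta,\pi_{\theta'})$.

For $\eta\in\R$, let $X_\eta$ have density proportional to $\exp[n^2\{\eta x-B_n(x)\}]$, and let $m_n(\eta):=E(X_\eta)$. Then $\pi_{n\eta}$ is the law of $nX_\eta$. The logarithm of the normalizing constant of this density has derivative $n^2m_n(\eta)$. Direct calculation now gives
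\begin{align*}
G_n(a,\eta)&:=n^{-2}\{F(na,\pi_{n\eta})-F(0,\pi_0)\}=\int_0^aA_n'+(\eta-a)m_n(\eta)-\int_0^\eta m_n,\\
J_n(a,\eta)&:=n^{-2}I(na,\pi_{n\eta})=\{A_n'(a)-m_n(\eta)\}^2+(\eta-a)^2 .
\end{align*}
In the variable $a=\theta/n$, one EM iteration is the map $T_n:=(A_n')^{-1}\circ m_n$.

Define $G$, $J$ and $T$ by the same formulas with $A'$ and $m$ in place of $A_n'$ and $m_n$. Since $\int_0^\eta m=\eta m(\eta)-B(m(\eta))$, we have
\[
G(a,\eta)=f(a,m(\eta)),\qquad J(a,\eta)=\norm{\nabla f(a,m(\eta))}^2 .
\]
By Lemma~\ref{lem:extremal}(i), $|\eta|$ is at most a constant multiple of $|m(\eta)|$. Parts (ii) and (iii) of the lemma therefore give, for some $c'>0$,
\begin{equation}\label{eq:JG}
J(a,\eta)\ge2\kappa G(a,\eta)\ge c'(a^2+\eta^2).
\end{equation}
To transfer this inequality to $G_n$ and $J_n$, we need the approximation to be uniform in relative terms.

\begin{lemma}\label{lem:rel}
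There are $\epsilon_n\to0$ such that $|A_n'(u)-A'(u)|\le\epsilon_n|u|$ and $|m_n(u)-m(u)|\le\epsilon_n|u|$ for all $u\in\R$.
\end{lemma}

\begin{proof}
The first bound holds because $A_n'\to A'$ uniformly, with equality on $[-1/2,1/2]$.

For the second, let $x_\eta:=(B_n')^{-1}(\eta)$ be the mode of $X_\eta$. By strong convexity and integration by parts,
\[
n^2\kappa\,E\{(X_\eta-x_\eta)^2\}\le n^2E[(X_\eta-x_\eta)\{B_n'(X_\eta)-\eta\}]=1 .
\]
Also $|x_\eta-m(\eta)|\le\sup|B_n'-B'|/\kappa$. Hence $m_n\to m$ uniformly on $\R$, which settles the range $|\eta|\ge1/4$.

If $|\eta|\le1/4$, then $x_\eta=m(\eta)=\eta/(1+\kappa)$. The variable $n(X_\eta-x_\eta)$ has an unnormalized density that equals $e^{-(1+\kappa)y^2/2}$ for $|y|\le n/4$ and is at most $e^{-\kappa y^2/2}$ everywhere. Its variance, which is $m_n'(\eta)$, thus converges to $1/(1+\kappa)$ uniformly on this range. As $m_n(0)=0$ by symmetry, integration gives the claim.
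\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:rel},
\[
|G_n-G|\le2\epsilon_n(a^2+\eta^2),\qquad|J_n^{1/2}-J^{1/2}|\le\epsilon_n(|a|+|\eta|).
\]
With \eqref{eq:JG}, this shows that $G_n/G\to1$ and $J_n/J\to1$ uniformly on $\R^2\setminus\{0\}$. All four functions vanish at the origin.

For large $n$ we therefore have $G_n\ge0$. Hence $F_\star=F(0,\pi_0)$, and Assumption~\ref{ass:model} holds. We also have $J_n\ge2\kappa_nG_n$ for some $\kappa_n\to\kappa$, which is the restricted log-Sobolev inequality with constant $\kappa_n$.

The maps $(A_n')^{-1}$ are $1/\kappa$-Lipschitz, so $T_n\to T$ locally uniformly and $T_n^k(a_0)\to a_k$. Starting EM from $\theta_0=na_0$ and using Lemma~\ref{lem:extremal}(iv), we obtain
\[
\frac{\Delta_k}{\Delta_0}=\frac{G_n(T_n^k(a_0),T_n^k(a_0))}{G_n(a_0,a_0)}\longrightarrow\frac{f(a_k,m(a_k))}{f(a_0,m(a_0))}=e^{-2k\gamma(\kappa)} .
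\]

Finally, by continuity of $\gamma$, choose $\kappa'>\kappa$ with $e^{-2k\gamma(\kappa')}>(1-\varepsilon)e^{-2k\gamma(\kappa)}$, and carry out the whole construction with $\kappa'$ in place of $\kappa$. For large $n$, the resulting model satisfies the restricted inequality with constant $\kappa$ and has $\Delta_k\ge(1-\varepsilon)e^{-2k\gamma(\kappa)}\Delta_0>0$.
\end{proof}

\end{document}
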